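\documentclass{article}

\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[framemethod=TikZ]{mdframed}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newmdenv[backgroundcolor=black!10,hidealllines=true,roundcorner=2mm]{greybox}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\MI}{\rho_{\mathrm{MI}}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\tc}{\theta^*_{\mathrm{c}}}
\newcommand{\td}{\theta^*_{\mathrm{d}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

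\title{Prescribing the Membership Information Leakage of Ridge Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Membership information leakage measures what a trained model reveals about the presence of a record in its training dataset. Farokhi and Kaafar studied its limits as the dataset size $n$ or the regularization weight $\lambda$ grows, and described it as a decreasing function of $n$, of $\lambda$, and of the level $\sigma$ of added Gaussian noise. We determine which dependence on these three factors is possible for ridge regression with a single input. Take any continuous function $F(n,\lambda,\sigma)\in[0,1]$, defined for all $n\geq n_0$ and for $\lambda\geq0$ and $\sigma>0$ in compact intervals, that is non-increasing in $\sigma$ and vanishes uniformly as $n\to\infty$. We construct one data distribution for which both the leakage in bits and the advantage of the optimal attack are everywhere within $O(n_0^{-1}\log n_0)$ of $F$. The conditions on $F$ are necessary for finitely supported data. If $F$ does not depend on $\sigma$, a model with one parameter suffices. On bounded ranges of $n$ and $\lambda$, this also holds without noise, and there the error for the advantage is optimal up to the logarithm. The construction places a Besicovitch set in the data distribution. Finally, with polynomially many inputs, every continuous curve in $\lambda$ can be approximated with bounded data and with noise at the scale used for differential privacy.
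\end{abstract}

\section{Introduction}
A released machine learning model can tell an adversary whose data it was trained on~\cite{shokri}. Three remedies are commonly recommended: collect more data, regularize more heavily, and add noise. Farokhi and Kaafar~\cite{fk} examined all three using the conditional mutual information between the model and the membership indicator of a record. Their Theorems~2 and~3 state that this leakage tends to zero as the dataset size or the regularization weight tends to infinity. Their Theorem~4 states that it decreases with the noise level. They interpret the first two results as monotonicity as well, and observe decreasing curves in experiments with ridge regression. A practitioner can only move these factors by finite amounts, so it matters how much can be proved about the curves before the limit.

In this paper, we answer this question for ridge regression up to a small additive error. We prove that \textbf{every continuous function of the dataset size, the regularization weight, and the noise level that is non-increasing in the noise and vanishes for large datasets is approximately the leakage of ridge regression} (Theorem~\ref{tho:all}). One distribution of independent records serves all values of the three factors, and the learner is the ordinary ridge estimator with one input. The same function also approximates the advantage of the best attack.

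The dependence on the dataset size and the regularization weight \textbf{can be prescribed with a single model parameter}. For example, there is a bounded distribution on which the least-squares slope leaks more than $0.998$ bits about a record when $n$ is prime, and less than $0.002$ bits when $n$ is composite, for all $n$ between $10^4$ and $10^6$ (Corollary~\ref{cor:noisefree}). The inputs in this example can be arbitrarily close to $1$. If they equal $1$ exactly, the leakage is monotone (Proposition~\ref{prop:monotone}).

These examples use data of very high precision. We therefore give a second construction, with many inputs, in which the data are bounded independently of $n$ and the noise is proportional to the sensitivity of the model. It shows that \textbf{the regularization curve remains arbitrary under differentially-private additive noise} (Theorem~\ref{tho:dp}).

\section{Related Work}
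Much of the work after~\cite{fk} quantifies the decay of membership risk with the dataset size. Aubinais, Gassiat, and Piantanida~\cite{agp} bound the accuracy of the optimal attack in several regimes. Asymptotic rates for quantized models are derived in~\cite{afpg}, and a power law is observed for transfer learning in~\cite{tobaben}. In linear models, the vulnerability of an individual record has been expressed through its leverage and residual~\cite{dorseuil}. Residuals also drive our construction in Section~\ref{sec:dp}.

It is already known that regularization can hurt. The closest result is by Tan, Mason, Javadi, and Baraniuk~\cite{tan}, who find that a ridge penalty can increase the membership advantage in overparameterized regression with Gaussian data. Adverse effects of other regularizers are reported in~\cite{kaya}. These works exhibit particular trends in models with many parameters. We are not aware of an earlier characterization of the possible leakage curves. For prediction risk, non-monotonicity in the dataset size is shown in~\cite{loog}. Chen, Min, Belkin, and Karbasi~\cite{chen} prescribe the pattern of ascents and descents of the risk as features are added, and our question is modelled on theirs.

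Our tools come from other areas. Planar sets with prescribed projections were constructed by Falconer~\cite{falconer}. Families of thin tubes that overlap heavily in one place and are disjoint in another go back to Besicovitch and were used by Fefferman~\cite{fefferman}. Lemma~\ref{lem:besicovitch} is a weighted and nested variant of the digit construction of such families; see~\cite{sawyer,keich}. Lemma~\ref{lem:wiretap} is standard wiretap coding~\cite{wyner,hayashi}. Storing training data in the low-order digits of a model appears in~\cite{song}, where the training algorithm is modified for this purpose. We leave the algorithm unchanged and choose only the data distribution.

\section{Membership Information Leakage of Ridge Regression}
We use the setting of~\cite{fk} with a balanced prior. The universe consists of $2n$ independent records with distribution $\mathcal{P}$, and a uniformly random half forms the training dataset $\mathcal{D}$. Let $Z$ be the first record of the universe, called the target, and let $z\in\{0,1\}$ indicate whether it is used for training. Equivalently, $\mathcal{D}$ consists of $n-1$ independent records together with $Z$ if $z=1$, or together with an independent copy $Z'$ if $z=0$.

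Until Section~\ref{sec:dp}, a record is a pair $(x,y)\in\R\times\R^p$ with $x\neq0$. The trained model is
\begin{align}\label{eqn:ridge}
\tc=\argmin_{\theta\in\R^p}\ \lambda\|\theta\|^2+\frac1n\sum_{(x,y)\in\mathcal{D}}\|y-x\theta\|^2
=\frac{\sum_{(x,y)\in\mathcal{D}}xy}{n\lambda+\sum_{(x,y)\in\mathcal{D}}x^2}.
\end{align}
The adversary knows $\mathcal{P}$, $n$, $\lambda$, $\sigma$, and $Z$. It observes $Y=\tc+\sigma w$, where $w$ is an independent standard Gaussian vector. As in~\cite{fk}, $\td$ denotes the projection of $\tc$ onto a finite set $\Theta_{\mathrm d}$.

\begin{greybox}
\begin{definition}[Leakage and Advantage]
The leakage is $\MI(Y):=I(Y;z\,|\,Z)$, measured in bits. The advantage $\Adv(Y)$ is the total variation distance between the laws of $(Z,Y)$ given $z=1$ and given $z=0$. It is the largest value of $2\P\{\hat z=z\}-1$ over all attacks $\hat z$.
\end{definition}
\end{greybox}

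All distances between laws below are in total variation. We use two standard facts. First, a binary-input channel whose output laws are at distance $\delta$ can be simulated from an erasure channel that transmits with probability $\delta$. Since $Z$ is independent of $z$, this gives
\begin{align*}
0\leq\MI(Y)\leq\Adv(Y)\leq1.
\end{align*}
Second, if the laws of $(z,V)$ and $(z,V')$ are within $\delta\leq1/2$, then
\begin{align}\label{eqn:continuity}
|I(V;z)-I(V';z)|\leq\delta+h_2(\delta),
\end{align}
where $h_2$ is the binary entropy. To see this, couple $V$ and $V'$ given $z$, and let $E$ indicate that $V\neq V'$. Then $I(V;z)\leq I(V';z)+H(E)+I(V;z\,|\,V',E)$, and the last term is at most $\delta$.

There is one case in which all three remedies provably work.

\begin{greybox}
\begin{proposition}\label{prop:monotone}
If $x^2$ is almost surely equal to a constant $\tau$, then $\MI(Y)$ and $\Adv(Y)$ are non-increasing in each of $n$, $\lambda$, and $\sigma$.
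\end{proposition}
\end{greybox}

\begin{proof}
Observing $Y$ is equivalent to observing $\sum_{\mathcal{D}}xy+n(\tau+\lambda)\sigma w$. Increasing any of the three factors adds an independent term to this sum, so the data processing inequality applies.
\end{proof}

We will perturb this case. Fix $\tau>0$ and describe a record by $a=xy$ and $\beta=x^2-\tau$. Every pair $(a,\beta)$ with $\beta>-\tau$ arises from a record. Equation~\eqref{eqn:ridge} becomes
\begin{align}\label{eqn:ratio}
\tc=\frac{\sum_{\mathcal{D}}a}{t+\sum_{\mathcal{D}}\beta},\qquad t:=n(\tau+\lambda).
\end{align}

\section{Can One Record Hide the Others?}
Suppose that $p=1$ and that one record dominates the numerator in~\eqref{eqn:ratio}. Then $1/\tc\approx(t+\beta)/a$, so each possible value of this record defines a line as $t$ varies. Where these lines are far apart, the adversary can identify the dominant record and read the other records from the remaining digits of $Y$. Where the lines are crowded, the dominant record acts as noise. We first construct a random line whose value is spread out at some prescribed values of $t$ and concentrated at others.

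\begin{greybox}
\begin{lemma}\label{lem:besicovitch}
Let $I_0\supseteq\dots\supseteq I_m$ and $J_0,\dots,J_m$ be compact subsets of $\R$ with $I_k\cap J_k=\emptyset$, and let $\eta>0$. There are $D>0$, positive integers $\nu_0,\dots,\nu_m$, and a random affine function $T_t=U+tV$ such that, with $D_k:=D2^{\nu_{k+1}+\dots+\nu_m}$,
\begin{itemize}
\item[(i)] for $t\in I_k$, the density of $T_t$ is at most $D_k$;
\item[(ii)] for $t\in J_k$, the support of $T_t$ has length at most $\eta/D_k$.
\end{itemize}
Moreover, $T$ is the sum of a random affine function with finitely many values and an independent constant that is uniformly distributed on an interval.
\end{lemma}
\end{greybox}

\begin{proof}
After adding a point outside $I_0$ to every $J_k$, we may assume that these sets are non-empty. Restrict $t$ to an interval of length $W>0$ containing all the sets, and put $W'=2W+1$. Choose $d>0$ such that $|t-s|\geq d$ whenever $t\in I_k$ and $s\in J_k$.

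We describe one stage of the construction, for a pair $(I,J)=(I_k,J_k)$ and an accuracy $\gamma\in(0,1)$. List the points of a finite $\gamma$-net of $J$ in increasing order, repeating each $r$ times, where $2^{-r}\leq\gamma$. This gives points $s_1\leq\dots\leq s_\nu$ of $J$. For independent uniform signs $\xi_i$, define
\begin{align*}
X_t=\sum_{i=1}^{\nu}\xi_ic_i(t),\qquad c_i(t)=2^{-i}e^{-(s_i-s_1)/d}(t-s_i).
\end{align*}
The stage takes an independent random affine function $T'$ with $|T'_t|\leq W'$ and returns $X+2^{-\nu}T'$. Since $|X_t|\leq W$, the result is again bounded by $W'$. If $T'_t$ has density $f$, the result has density
\begin{align}\label{eqn:density}
y\mapsto\sum_{\xi\in\{\pm1\}^\nu}f\big(2^\nu(y-X_t(\xi))\big).
\end{align}
Thus, for every $t$, a stage multiplies the maximal density by at most $2^\nu$ and does not increase the length of the support.

Let $t\in I$. Then $|t-s_{i+1}|\leq|t-s_i|(1+(s_{i+1}-s_i)/d)$, so $|c_{i+1}(t)|\leq|c_i(t)|/2$. Two sign vectors that first differ at position $i$ give values of $X_t$ at distance at least
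\begin{align*}
2\Big(|c_i(t)|-\sum_{j>i}|c_j(t)|\Big)\geq2|c_\nu(t)|\geq2de^{-W/d}2^{-\nu}.
\end{align*}
Hence at most $K:=1+W'e^{W/d}/d$ terms of~\eqref{eqn:density} are non-zero at any point, and the stage multiplies the maximal density by at most $K$. Note that $K$ does not depend on $\gamma$.

Let $t\in J$. For some $i\geq0$, the points $s_{i+1}=\dots=s_{i+r}$ are within $\gamma$ of $t$. Therefore
\begin{align*}
\sum_{j>i}|c_j(t)|+2^{-\nu}W'\leq2^{-i}\gamma(1+W+W')\leq2^{1-i}\gamma W'.
\end{align*}
The first $i$ signs take $2^i$ values, so the support of the result has length at most $4\gamma W'$.

Start from a constant that is uniform on $[0,1]$ and apply stages $0,1,\dots,m$ in this order. Set $D=K^{m+1}$. A point of $I_k$ lies in $I_j$ for all $j\leq k$, which proves (i). Choose the accuracies in the reverse order $k=m,\dots,0$ so that $4\gamma_kW'\leq\eta/D_k$. This is possible because $D_k$ depends only on stages $k+1,\dots,m$, and it proves (ii).
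\end{proof}

To control the dependence on the noise level, we use extra outputs that identify the dominant record more precisely as the noise decreases.

\begin{greybox}
\begin{lemma}[Wiretap Codes~\cite{wyner,hayashi}]\label{lem:wiretap}
Let $0<\varsigma<\varsigma'$ and $\eps>0$. Any finite set of messages has a randomized encoding into $\{\pm1\}^d$, for some $d$, with the following properties. Under Gaussian noise of known standard deviation at most $\varsigma$, each message is decoded with probability at least $1-\eps$. Under Gaussian noise of standard deviation at least $\varsigma'$, the output laws of any two messages are within $\eps$.
\end{lemma}
\end{greybox}

\begin{proof}
The mutual information $C(\varsigma)$ between a uniform sign and its noisy version is strictly decreasing in $\varsigma$. Fix a rate $r$ strictly between $C(\varsigma')$ and $C(\varsigma)$. Give each message $\lceil2^{dr}\rceil$ independent uniform codewords, and encode it by one of them at random. As $d\to\infty$, the expected decoding error at level $\varsigma$ vanishes by the random coding theorem. The soft covering lemma~\cite{hanverdu,hayashi} states that, at a rate above the mutual information, the expected distance between the output law of a random codebook and the output law of a uniform input vanishes. Apply it to each message at level $\varsigma'$. Since the number of messages is fixed, some choice of codewords has both properties. The other noise levels follow by adding independent noise.
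\end{proof}

The next lemma constructs the dominant record. In its statement, $(A,B)$ stands for the sum of the pairs $(a,\beta)$ of the other training records. They are to be exposed on the set $\cO$ and concealed on the set $\cC$. A subscript $1$ on a vector denotes its first coordinate.

\begin{greybox}
\begin{lemma}\label{lem:switch}
Let $\T=[t_-,t_+]$ and $\Sigma=[\sigma_0,\sigma_1]$ be intervals in $(0,\infty)$, and let $\eps,\beta_*,a_*,R>0$. Assume that
\begin{itemize}
\item[(A1)] $\cO,\cC\subseteq\T\times\Sigma$ are compact, and $\sigma<\sigma'$ whenever $(s,\sigma)\in\cO$ and $(s,\sigma')\in\cC$;
\item[(A2)] $\cR\subset\R^p\times\R$ is finite and non-empty, and $\mathcal{B}\subset\R$ is finite and linearly independent over $\mathbb{Q}$;
\item[(A3)] $\P\{\sigma_1|w_1|>R\}\leq\eps$.
\end{itemize}
Then there are $p'\geq p$ and a finitely supported random pair $(a,\beta)\in\R^{p'}\times\R$ such that the following hold for $Y_{A,B}:=(a+A)/(t+B+\beta)+\sigma w$, where $A$ is padded with zeros.
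\begin{itemize}
\item[(i)] $|\beta|\leq\beta_*$, $a_1\geq a_*$, and $a_1$ is a function of $\beta$. The values of $\beta$ and the elements of $\mathcal{B}$ are together linearly independent over $\mathbb{Q}$.
\item[(ii)] If $(A,B),(A',B)\in\cR$ differ only in the first coordinate and $(t+B,\sigma)\in\cC$, then the laws of $Y_{A,B}$ and $Y_{A',B}$ are within $\eps$.
\item[(iii)] For each $(t,\sigma)$ there is a decoder with the following property. If $(A,B)\in\cR$ and $(t+B,\sigma)\in\cO$, then, with probability at least $1-2\eps$, it maps $Y_{A,B}$ to a pair $(A',B)\in\cR$ with $|A'_1-A_1|\leq2R(t+B+\beta_*)$.
\end{itemize}
If $\cO$ and $\cC$ have disjoint projections onto $\T$, then $p'=p$.
\end{lemma}
\end{greybox}

\begin{proof}
\emph{Parameters.} Put $\eps'=\eps/10$. If the projections of $\cO$ and $\cC$ are disjoint, call them $I_0$ and $J_0$, and set $m=0$. Otherwise, by compactness, there is $h>0$ such that $s(\sigma'-\sigma)>2h$ for all the pairs in (A1). In this case, set $m=\lceil t_+\sigma_1/h\rceil$ and, for $0\leq k\leq m$,
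\begin{align*}
I_k&=\{s:(s,\sigma)\in\cO\text{ for some }\sigma\text{ with }s\sigma\geq kh\},\\
J_k&=\{s:(s,\sigma)\in\cC\text{ for some }\sigma\text{ with }s\sigma\leq(k+2)h\}.
\end{align*}
These sets satisfy the hypotheses of Lemma~\ref{lem:besicovitch}. Apply it with the value of $\eta$ given by
\begin{align*}
C_1=\frac{4\max_{\cR}|A_1|}{t_-},\qquad C_2=8t_+^2(2R+1+C_1),\qquad
\kappa=\frac{\eps'}{4C_2|\cR|},\qquad\eta=\frac{\kappa t_-^2\sigma_0(\eps')^3}{4}.
\end{align*}

\emph{Construction.} The pair $(a,\beta)$ is generated from a uniform index $i=(i_0,\dots,i_m)$. The digit $i_0$ takes $M$ values, where $M$ is chosen last, and the digit $i_j$ takes $2^{\nu_j}$ values for $j\geq1$. A \emph{$k$-block} is a set of indices obtained by fixing $i_{k+1},\dots,i_m$. Its size is $M_k=M2^{\nu_1+\dots+\nu_k}$.

Coordinates $2,\dots,p$ of $a$ are zero. For each $j\geq1$, we append coordinates that encode $i_j$ by Lemma~\ref{lem:wiretap}, with levels $jh<(j+1)h$, error $\eps'/m$, and independent encoder randomness. If $m\geq1$, we also append a coordinate equal to a constant $\Gamma$. As $\cR$ is finite, we can take $\Gamma$ so large that $\Gamma/(t+B)$ plus the noise determines $B$ with probability at least $1-\eps'$ whenever $(t+B,\sigma)\in\T\times\Sigma$. None of the appended coordinates depends on $M$.

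For a small $\omega>0$, let $(u,v)=(\omega U,1+\omega V)$, so that $X:=u+sv=s+\omega T_s$. Draw an independent copy $(u_i,v_i)$ for each index. We will fix a good outcome of these draws. For the index $i$, set
\begin{align*}
a_1=H/v_i,\qquad\beta=u_i/v_i,\qquad\text{where }H=MD_0/(\kappa\omega).
\end{align*}
Note that $M_kD_k=\kappa\omega H$ for every $k$. With $s=t+B$, the first coordinate of $Y_{A,B}$ before adding noise is
\begin{align*}
\theta_i(s,A)=\frac{H+A_1v_i}{u_i+sv_i}.
\end{align*}
Choose $\omega$ so small that $|\beta|\leq\beta_*$, $v\in[1/2,2]$, and $X\in[t_-/2,2t_+]$ for all $s\in\T$. Then $\theta_i(s,A)$ is within $C_1$ of $H/(u_i+sv_i)$. We also require that deleting $\beta$ from the denominator in all coordinates except the first changes the law of $(i,Y_{A,B})$ by at most $\eps'$. This holds for small $\omega$, independently of $M$, because the corresponding numerators are bounded and $\sigma\geq\sigma_0$. We call the result of this deletion the \emph{simplified release}.

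\emph{Two estimates.} We claim that, with probability tending to one as $M\to\infty$, the following hold simultaneously for every $k$, every $k$-block, and all $A,A'$ occurring in $\cR$.
\begin{itemize}
\item[(a)] For all $s\in I_k$ and $s'\in\T$, at most $\eps'M_k/|\cR|$ indices $i$ in the block satisfy $|\theta_i(s,A)-\theta_{i'}(s',A')|\leq2R$ for some $i'\neq i$ in the block.
\item[(b)] For all $s\in J_k$ and a uniform index $i$ in the block, the laws of $\theta_i(s,A)+\sigma_0w_1$ and $\theta_i(s,A')+\sigma_0w_1$ are within $5\eps'$.
\end{itemize}
In proving them, implied constants may depend on everything chosen before $M$, but not on $s$ or $s'$.

For (a), fix $s$ and $s'$. If $\theta_i(s,A)$ is within $2R+1$ of a given number, then $u_i+sv_i$ lies in a given interval of length $C_2/H$. By Lemma~\ref{lem:besicovitch}(i), this has probability at most $C_2D_k/(\omega H)=C_2\kappa/M_k$. Order the block and reveal its points one at a time. Conditionally on the past, $\theta_i(s,A)$ is within $2R+1$ of $\theta_{i'}(s',A')$ for some earlier $i'$ with probability at most $C_2\kappa=\eps'/(4|\cR|)$. By Azuma's inequality, this happens for more than $\eps'M_k/(2|\cR|)$ indices with probability $e^{-\Omega(M)}$. Reversing the order handles the later indices $i'$.

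For (b), fix $s$ and round each $\theta_i(s,A)$ down to a multiple of $\eps'\sigma_0$. This changes the noisy law by at most $\eps'$. By Lemma~\ref{lem:besicovitch}(ii), the support of $H/X$ is a union of $O(1)$ intervals of total length at most
\begin{align*}
\frac{4H\omega\eta}{t_-^2D_k}=\frac{4\eta M_k}{\kappa t_-^2}=\sigma_0(\eps')^3M_k.
\end{align*}
The rounded variable therefore takes at most $(\eps')^2M_k+O(1)$ values. For a law on $N$ values, the empirical law of $M_k$ samples is at expected distance at most $\frac12\sqrt{N/M_k}$ from it. Here this bound is $\eps'/2+o(1)$, and the same holds for $A'$.

Next, we compare the two laws from which these samples are drawn. Given the finitely valued part of $T$, the number $v$ is fixed and $X$ is uniform on an interval of fixed length. Before rounding, $H/\theta=X/(1+A_1v/H)$ is then uniform on an interval whose endpoints move by $O(1/H)$ when $A$ is replaced by $A'$. The two laws are thus within $O(1/H)$. Altogether, the distance in (b) has expectation at most $3\eps'+o(1)$. Changing one point $(u_i,v_i)$ changes it by at most $2/M_k$. By McDiarmid's inequality, it exceeds $4\eps'$ with probability $e^{-\Omega(M)}$.

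Finally, take $H^{-2}$-nets of $I_k$, $J_k$, and $\T$. There are $O(1)$ blocks and $O(H^4)=O(M^4)$ pairs of net points, so a union bound applies. Since $\theta_i(s,A)$ is $O(H)$-Lipschitz in $s$, the slack in both estimates extends them from the nets to all $s$ and $s'$. This proves the claim.

\emph{Proof of (i).} The values $u_i/v_i$ are independent and have densities, so the linear independence holds almost surely. In particular, $\beta$ determines the index and hence $a_1$. Also, $a_1\geq H/2\geq a_*$ for large $M$. Fix an outcome satisfying these properties, (a), and (b).

\emph{Proof of (ii).} Let $k=\max\{\lfloor s\sigma/h\rfloor-1,0\}$, or $k=0$ if $m=0$. Then $s\in J_k$. In the simplified release, the codewords are observed at noise level $s\sigma$, which is at least $(j+1)h$ for $1\leq j\leq k$. Replacing the encodings of $i_1,\dots,i_k$ by encodings of fixed messages therefore changes each law by at most $\eps'$. Now condition on $i_{k+1},\dots,i_m$. The coordinates after the first are independent of the first, and have the same law for $A$ and $A'$. By (b) and $\sigma\geq\sigma_0$, the laws of the first coordinates are within $5\eps'$. The total distance is at most $2\eps'+2\eps'+5\eps'\leq\eps$.

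\emph{Proof of (iii).} Let $k=\lfloor s\sigma/h\rfloor$, or $k=0$ if $m=0$. Then $s\in I_k$. If $m\geq1$, the decoder first reads $B$ from the coordinate containing $\Gamma$. It then decodes $i_j$ for every $j>k$, which is possible because $s\sigma\leq jh$. This identifies the $k$-block of $i$. If $m=0$, there is only one block. The decoder returns any $(A',B')\in\cR$ with $t+B'\in\T$ for which some $i'$ in the block makes $\theta_{i'}(t+B',A')$ lie within $R$ of the first observed coordinate.

Suppose that $|\sigma w_1|\leq R$, and that $i$ is not among the indices counted in (a) for $s'=t+B'$ and any such pair $(A',B')$. Then the true pair is a valid answer. Moreover, any valid answer has $i'=i$ and satisfies
\begin{align*}
|\theta_i(t+B,A)-\theta_i(t+B',A')|\leq2R.
\end{align*}
The left side is at least $H|B-B'|/(8t_+^2)-2C_1$. As $\cR$ is finite, this forces $B'=B$ when $M$ is large. The left side then equals $|A_1-A'_1|/(t+B+\beta)$, which gives the required bound. The simplification, the reading of $B$, the decoding of the digits, and the exceptional indices each contribute at most $\eps'$ to the failure probability. The noise contributes at most $\eps$.
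\end{proof}

\section{Which Leakage Curves Are Possible?}
Independent sampling cannot guarantee that exactly one record of the kind in Lemma~\ref{lem:switch} is present. We therefore use many classes of such records, of rapidly increasing size, and let the largest one present control the leakage. Throughout this section, fix an integer $n_0\geq2$, an interval $\Sigma=[\sigma_0,\sigma_1]\subset(0,\infty)$, and an error
\begin{align*}
\delta>\frac{1+2\ln n_0}{n_0-1}.
\end{align*}

\begin{greybox}
\begin{theorem}\label{tho:main}
Let $\tau,\zeta>0$. Assume that
\begin{itemize}
\item[(A1)] $G:[0,\infty)\times\Sigma\to[0,1]$ is continuous;
\item[(A2)] $G(t,\sigma)$ is non-increasing in $\sigma$;
\item[(A3)] $G(t,\sigma_0)\to0$ as $t\to\infty$.
\end{itemize}
Then there are $p$ and a finitely supported distribution $\mathcal{P}$ on $\R\times\R^p$ with $|x^2-\tau|\leq\zeta$ such that, for all $n\geq n_0$, $\lambda\geq0$, and $\sigma\in\Sigma$,
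\begin{align*}
G(n(\tau+\lambda),\sigma)-\delta\leq\MI(\tc+\sigma w)\leq\Adv(\tc+\sigma w)\leq G(n(\tau+\lambda),\sigma)+\delta.
\end{align*}
If $G$ does not depend on $\sigma$, one can take $p=1$.
\end{theorem}
\end{greybox}

\begin{proof}
Let $Q$ be a large integer and $\eps=1/Q$. At a cost of $\eps$, replace $G$ by $\max\{G-\eps,0\}$. Then $G=0$ for $t\geq t_1$, for some $t_1\geq2\tau$. Note that $t=n(\tau+\lambda)$ always satisfies $t\geq n\tau\geq2\tau$. Put $q=(\ln n_0)/(n_0-1)$, so that $(1-q)^{n-1}\leq1/n_0$ for $n\geq n_0$. Choose $R>1$ with $\P\{\sigma_1|w_1|>R-1\}\leq\eps$.

\emph{Ordinary records.} Set $n_1=\lceil t_1/\tau\rceil$ and $\Delta=5Rt_1$. With probability $1-q$, a record is \emph{ordinary}. It then has $\beta=0$ and $a_1=\Delta(n_1+1)^r$, where $r$ is uniform on $\{1,\dots,Qn_1\}$, and the other coordinates of $a$ are zero. The sum of at most $n_1$ ordinary records determines these records, through its expansion in base $n_1+1$. Let $a_{\max}$ be the largest ordinary value of $a_1$, and set
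\begin{align*}
t_2=\max\{t_1,2a_{\max}/(\eps\sigma_0)\},\qquad n_2=\lceil t_2/\tau\rceil,\qquad\T=[\tau,2t_2].
\end{align*}
Choose $\beta_*\in(0,\zeta]$ such that $n_2\beta_*\leq\tau/2$ and
\begin{align}\label{eqn:modulus}
|G(t+B,\sigma)-G(t,\sigma)|\leq\eps\qquad\text{for }t\in[2\tau,t_2],\ |B|\leq n_2\beta_*,\ \sigma\in\Sigma.
\end{align}

\emph{Masking records.} With probability $q$, a record is a \emph{mask}. A mask has a uniform level $l\in\{1,\dots,Qn_2^2\}$ and an independent uniform threshold $j\in\{1,\dots,Q\}$. We define the distributions of the classes $(l,j)$ in lexicographic order. For the class $(l,j)$, apply Lemma~\ref{lem:switch} with
\begin{align*}
\cO_j=\{(s,\sigma)\in\T\times\Sigma:G(s,\sigma)\geq j/Q\},\qquad
\cC_j=\{(s,\sigma)\in\T\times\Sigma:G(s,\sigma)\leq(j-1)/Q\}.
\end{align*}
These sets satisfy the first assumption of the lemma because $G$ is continuous and non-increasing in $\sigma$. Call a record \emph{earlier} if it is ordinary or belongs to a preceding class. Let $\cR$ consist of all sums of fewer than $n_2$ earlier records, and let $\mathcal{B}$ contain the values of $\beta$ of the earlier masks. When the dimension grows, pad the earlier records with zeros. If $G$ does not depend on $\sigma$, the dimension remains one.

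All values of $a_1$ are positive. We can therefore take $a_*$ so large that, for $t\leq t_2$, every dataset containing a mask of the new class gives a first coordinate of $\tc$ exceeding that of every dataset of earlier records by more than $2R$. Consequently, if $|\sigma w_1|\leq R$, then $Y_1$ reveals whether a mask is present and which is the last class present.

This completes the definition of $\mathcal{P}$. For $t\leq t_2$, we have $n\leq n_2$, so two masks in the dataset share a level with probability at most $\eps$. Call the mask of highest level the \emph{top mask}, breaking ties by position. Its threshold is uniform and independent of the levels and of the other records. When there is no tie, the other records sum to an element $(A,B)$ of the set $\cR$ used for its class, and the coordinates added by later classes contain only noise.

\emph{Upper bound.} If $t>t_2$, the denominator in~\eqref{eqn:ratio} is at least $t/2$. Exchanging two ordinary records then moves $\tc$ by at most $2a_{\max}/t\leq\eps\sigma_0$. Hence $\Adv\leq2q+\eps$.

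Let $t\leq t_2$. Except with probability $2q+1/n_0+\eps$, both $Z$ and $Z'$ are ordinary, and the $n-1$ records common to the two hypotheses contain a top mask without a tie. Condition on $Z$, $Z'$, the class of this mask, and all the other common records. The two hypotheses give pairs in $\cR$ that differ only in the first coordinate. By Lemma~\ref{lem:switch}(ii), the conditional laws of $Y$ are within $\eps$ unless $(t+B,\sigma)\notin\cC_j$. By~\eqref{eqn:modulus}, this exception has probability at most $G(t,\sigma)+2\eps$ over $j$. Convexity of the total variation distance gives
\begin{align*}
\Adv\leq G(t,\sigma)+2q+1/n_0+4\eps.
\end{align*}

\emph{Lower bound.} We may assume that $t<t_1$, so $n\leq n_1$. Consider the following attack. It reads the last class $(l,j)$ present from $Y_1$. It abstains if $Z$ is a mask, if it finds no mask, or if $j/Q>G(t,\sigma)-\eps$. Otherwise, it runs the decoder of that class.

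Suppose that there is no tie, that $|\sigma w_1|\leq R$, and that the attack does not abstain. By~\eqref{eqn:modulus}, $(t+B,\sigma)\in\cO_j$. If the decoder succeeds, it returns $(A',B)\in\cR$ with $|A'_1-A_1|\leq4Rt_1<\Delta$. By linear independence, $B$ determines how often each value of $\beta$ occurs among the other masks, and hence their total contribution to $A_1$. Thus $A'_1-A_1$ is a multiple of $\Delta$, and so it is zero. The attack subtracts the contribution of the masks, recovers the ordinary records, and reports whether $Z$ is among them.

Let $E$ be the event that $Z$ is ordinary, a mask is present, and the top mask has $j/Q\leq G(t,\sigma)-\eps$. Under either value of $z$,
\begin{align*}
\P\{E\,|\,z\}\geq\pi:=G(t,\sigma)-q-1/n_0-2\eps.
\end{align*}
The attack outputs $z$ on $E$ and abstains otherwise, unless one of four failures occurs. These are a tie, a noise value above $R$, a decoding error, and a non-member target coinciding with an ordinary training record. Their probabilities are at most $\eps$, $\eps$, $2\eps$, and $\eps$. An erasure channel that transmits each input with probability at least $\pi$ can be degraded to a symmetric one, so it carries at least $\pi$ bits. By~\eqref{eqn:continuity},
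\begin{align*}
\MI\geq\pi-5\eps-h_2(5\eps).
\end{align*}
Since $2q+1/n_0<\delta$, both bounds have the required form for large $Q$.
\end{proof}

Theorem~\ref{tho:main} shows that \textbf{the monotonicity in Proposition~\ref{prop:monotone} does not extend to any interval of input magnitudes}, however short. At a fixed $n$, it prescribes the leakage for all $\lambda\geq0$. At a fixed $\lambda$, it prescribes the leakage for all $n\geq n_0$. For a suitable $\tau$, it prescribes both at once.

\begin{greybox}
\begin{theorem}\label{tho:all}
Let $\Lambda>0$. Let $\mathcal{F}$ be the class of functions $F:\{n_0,n_0+1,\dots\}\times[0,\Lambda]\times\Sigma\to[0,1]$ that are continuous in $(\lambda,\sigma)$, are non-increasing in $\sigma$, and tend to zero uniformly as $n\to\infty$.
\begin{itemize}
\item[(i)] For every finitely supported $\mathcal{P}$, both $\MI(\tc+\sigma w)$ and $\Adv(\tc+\sigma w)$ belong to $\mathcal{F}$.
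\item[(ii)] For every $F\in\mathcal{F}$, there is a finitely supported $\mathcal{P}$ for which both are within $\delta$ of $F$ everywhere. If $F$ does not depend on $\sigma$, one can take $p=1$.
\end{itemize}
\end{theorem}
\end{greybox}

\begin{proof}
For (i), the law of $(z,Z,Y)$ is continuous in $(\lambda,\sigma)$ in total variation, so~\eqref{eqn:continuity} gives continuity. Monotonicity in $\sigma$ follows from data processing. Replacing one record moves~\eqref{eqn:ridge} by $O(1/n)$, uniformly in $\lambda$. Hence $\MI\leq\Adv=O(1/(n\sigma_0))$.

For (ii), let $\delta'<\delta$ be another admissible error. Choose $\bar n\geq n_0$ such that $F\leq\delta-\delta'$ for $n>\bar n$, and take $\tau>\bar n\Lambda$. The intervals $[n\tau,n(\tau+\Lambda)]$, for $n_0\leq n\leq\bar n$, are disjoint and lie below $(\bar n+1)\tau$. On them, define $G(n(\tau+\lambda),\sigma)=F(n,\lambda,\sigma)$. Set $G=0$ at $t=0$ and for $t\geq(\bar n+1)\tau$, and interpolate linearly in $t$ across the gaps. The interpolation preserves monotonicity in $\sigma$, as well as independence of $\sigma$. Apply Theorem~\ref{tho:main} with error $\delta'$.
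\end{proof}

Up to the error $\delta$, therefore, \textbf{continuity, decay for large datasets, and monotonicity in the noise are the only constraints on the leakage} over these ranges. Theorems~2 and~3 of~\cite{fk} concern a finite-precision model without noise. The construction covers this case too.

\begin{greybox}
\begin{corollary}\label{cor:noisefree}
Let $\tau,\zeta>0$ and $t_*\geq2\tau$, and let $G:[0,t_*]\to[0,1]$ be continuous. There are a distribution on $\R\times\R$ with $|x^2-\tau|\leq\zeta$ and $|y|\leq1$, and a compact interval $\Theta_{\mathrm c}$ containing all values of $\tc$, such that the following holds. For every sufficiently dense finite set $\Theta_{\mathrm d}\subset\Theta_{\mathrm c}$, and all $n\geq n_0$ and $\lambda\geq0$ with $t=n(\tau+\lambda)\leq t_*$,
\begin{align*}
G(t)-\delta\leq\MI(\td)\leq\MI(\tc)\leq\Adv(\tc)\leq G(t)+\delta.
\end{align*}
\end{corollary}
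\end{greybox}

\begin{proof}
Extend $G$ continuously so that it vanishes for large $t$. Run the construction of Theorem~\ref{tho:main} with $p=1$, $\Sigma=[1/t_*,1/\tau]$, and $t_1>t_*$. Modify $\mathcal{P}$ by adding an independent standard Gaussian variable to the value $a$ of each mask. In a dataset with $k$ masks, this adds noise of standard deviation $\sqrt{k}/(t+\sum_{\mathcal{D}}\beta)$ to~\eqref{eqn:ratio}. For small $\beta_*$, replacing this deviation by $\sqrt{k}/t$ changes all laws by at most $\eps$. If $k\geq1$, then $\sqrt{k}/t\in\Sigma$.

Both bounds in the proof of Theorem~\ref{tho:main} discard the case in which the target is a mask, so it does not matter that the adversary would know its perturbation. In the upper bound, the conditioning fixes $k\geq1$, and the argument applies with $\sigma=\sqrt{k}/t$. In the lower bound, the attack for $p=1$ does not use $\sigma$. It only needs the observation to be within $R$ of the unperturbed model. By the choice of $R$, it tolerates a further rounding error of $1$.

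Finally, truncate the Gaussian variables at a level that changes all laws by at most $\eps$, and rescale the labels into $[-1,1]$. This rescales $\tc$ and the permitted rounding error by the same factor. By~\eqref{eqn:continuity}, the additional errors vanish with $\eps$.
\end{proof}

These distributions satisfy all the assumptions of Theorems~2 and~3 of~\cite{fk}, so \textbf{neither limit theorem can be strengthened to monotonicity}. Multiplying the loss by a constant is equivalent to dividing $\lambda$ by it, so the same applies to the dependence on the Lipschitz constant considered there. The example in the introduction takes $\tau=1$, $\lambda=0$, $n_0=10^4$, and $\delta=0.00195$, with $G$ interpolating the indicator of the primes. The next result shows that some error is unavoidable.

\begin{greybox}
\begin{proposition}\label{prop:floor}
Let $p=1$ and $\sigma=0$, and write $\Adv_\lambda$ for the advantage at weight $\lambda$. For every $\mathcal{P}$, every $n$, and all $\lambda,\lambda_1,\lambda_2\geq0$ with $\lambda_1\neq\lambda_2$,
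\begin{align*}
\Adv_\lambda\leq8n(\Adv_{\lambda_1}+\Adv_{\lambda_2}).
\end{align*}
\end{proposition}
\end{greybox}

\begin{proof}
Write $\theta_\lambda$ for the model at weight $\lambda$. For $s\in\R$, let $f$ indicate the event $\theta_{\lambda_1}>s$, which is the event $\sum_{\mathcal{D}}(xy-sx^2)>sn\lambda_1$. Let $f'$ be its value after a training record $Z$ is replaced by an independent copy $Z'$, and put $g(Z)=\E\{f|Z\}$. Given $Z$ and $Z'$, the difference $f-f'$ cannot take both signs. The Efron--Stein inequality therefore gives
\begin{align*}
\mathrm{Var}(f)\leq\frac n2\E|f-f'|=\frac n2\E|g(Z)-g(Z')|\leq n\E|g(Z)-\E f|\leq n\Adv_{\lambda_1}.
\end{align*}
Applying this on both sides of a median shows that $\theta_{\lambda_1}$ differs from that median with probability at most $4n\Adv_{\lambda_1}$. The same holds for $\lambda_2$. By~\eqref{eqn:ridge}, either all the models are zero or $1/\theta_\lambda$ is affine in $\lambda$. Hence $\theta_{\lambda_1}$ and $\theta_{\lambda_2}$ determine $\theta_\lambda$, which thus equals a constant except with probability $4n(\Adv_{\lambda_1}+\Adv_{\lambda_2})$. The advantage is at most twice this probability.
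\end{proof}

Apply Proposition~\ref{prop:floor} at $n=n_0$ to a prescribed curve that takes the values $0,1,0$. Any uniform error $\delta$ for the advantage must satisfy $1-\delta\leq16n_0\delta$. Thus \textbf{the error in Corollary~\ref{cor:noisefree} is optimal up to a factor $O(\log n_0)$}.

\begin{remark}[One Output vs Many]
The number of outputs in Theorem~\ref{tho:all} cannot be bounded independently of $F$ when $\delta<1/2$. The derivative of the noise density with respect to $\ln\sigma$ has $L^1$ norm $\E|\|w\|^2-p|\leq\sqrt{2p}$. The advantage is therefore $\sqrt{2p}$-Lipschitz in $\ln\sigma$.
\end{remark}

\begin{remark}[Precision]
The records are independent, so $\MI(\td)\leq\frac12I(\td;Z\,|\,z=1)\leq(\log_2|\Theta_{\mathrm d}|)/(2n)$. Any one-parameter model with constant leakage must therefore be stored with $\Omega(n)$ bits. Our construction uses far more than this. It limits what can be proved for general distributions and is not meant to describe typical data.
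\end{remark}

\section{Additive Noise at the Scale of Differential Privacy}\label{sec:dp}
We now consider many inputs and one output, so that $\tc$ minimizes $\lambda\|\theta\|^2+\frac1n\sum_{\mathcal{D}}(y-x^\top\theta)^2$. For bounded data and $\lambda$ bounded away from zero, replacing a record moves $\tc$ by $O(1/n)$. Adding noise with $\sigma=1/n$ is then a Gaussian mechanism whose privacy parameters do not depend on $n$. The regularization curve can still be prescribed, this time through the residual of a typical record.

\begin{greybox}
\begin{theorem}\label{tho:dp}
Let $0<\lambda_0<\lambda_1$ and $\eps\in(0,1)$, and let $F:[\lambda_0,\lambda_1]\to[0,1]$ be continuous. There is a constant $C$ such that, for every sufficiently large $n$, some distribution with at most $n^3+C$ inputs and with $\|x\|,|y|\leq C$ satisfies
\begin{align*}
|\MI(\tc+w/n)-F(\lambda)|\leq\eps\qquad\text{for all }\lambda\in[\lambda_0,\lambda_1].
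\end{align*}
\end{theorem}
\end{greybox}

\begin{proof}
Let $\Psi(\mu)=I(\mu z+w_1;z)$. This function is even and continuous, and increases strictly from $0$ towards $1$ on $[0,\infty)$. The functions $1/(k+\lambda)$, for $k\geq1$, span a dense subspace of the continuous functions on $[\lambda_0,\lambda_1]$. Indeed, if a signed measure annihilates them, its Cauchy transform is analytic at infinity and has zeros accumulating there, so all its moments vanish. Put $q=\eps/4$. Approximating $\lambda\Psi^{-1}(\min\{F(\lambda),1-q\})$, we find $b\in\R^d$ such that
\begin{align}\label{eqn:rational}
\max_{\lambda\in[\lambda_0,\lambda_1]}\Bigg|\Psi\Bigg(\frac1\lambda\sum_{k=1}^d\frac{b_k}{k+\lambda}\Bigg)-F(\lambda)\Bigg|<\frac\eps2.
\end{align}

A record has type $0$ with probability $1-q$, and type $k\in\{1,\dots,d\}$ with probability $q/d$. It also has an independent uniform identifier $U\in\{1,\dots,n^3\}$. A record of type $k$ has input $(\xi_k,e_U)\in\R^d\times\R^{n^3}$ and label $y_k$, where $e_j$ denotes a standard basis vector and
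\begin{align*}
\xi_0=-\mathbf{1}/\Gamma,\qquad y_0=0,\qquad\xi_k=\sqrt{dk/q}\,e_k,\qquad y_k=\Gamma b_k\sqrt{d/(qk)}\quad(k\geq1).
\end{align*}
The population ridge solution on the first $d$ inputs is
\begin{align*}
\phi(\lambda)=\Gamma\big(\mathrm{diag}(1,\dots,d)+\lambda I+(1-q)\Gamma^{-2}\mathbf{1}\mathbf{1}^\top\big)^{-1}b.
\end{align*}
The residual of type $0$ is $r(\lambda)=-\xi_0^\top\phi(\lambda)$, which converges uniformly to $\sum_kb_k/(k+\lambda)$ as $\Gamma\to\infty$. By~\eqref{eqn:rational}, we can fix $\Gamma$ so that $|\Psi(r(\lambda)/\lambda)-F(\lambda)|\leq\eps/2$. The data are now bounded independently of $n$. The limits below are as $n\to\infty$, uniformly in $\lambda$.

With probability at least $1-1/n$, the records involved have distinct identifiers. Let $\hat\phi$ be the first $d$ coordinates of $\tc$, and let $\hat r_k=y_k-\xi_k^\top\hat\phi$. Minimizing first over the identifier coordinates shows that a training record of type $k$ puts the value $\hat r_k/(1+n\lambda)$ in its own coordinate. It also shows that $\hat\phi$ is the ridge solution on the first $d$ inputs with weight $\lambda+1/n$. We use these formulas even when identifiers coincide, adding the contributions, which changes the laws by $o(1)$. Then $\hat\phi$ is a bounded function of the type counts, and it converges to $\phi(\lambda)$ in probability.

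Condition on a target of type $0$ with identifier $U$, and consider $nY=n\tc+w$. Given all the types, each training record other than the target adds a bounded number $\mu$ to one of $n^3$ coordinates, chosen independently and uniformly. The $\chi^2$-divergence of one such term plus Gaussian noise from the noise alone is $(e^{\mu^2}-1)/n^3$. Removing these terms one at a time therefore changes the law by $O(n\cdot n^{-3/2})=o(1)$. The target adds $zn\hat r_0/(1+n\lambda)$ to coordinate $U$. Replacing this by $zr(\lambda)/\lambda$ costs another $o(1)$.

Finally, the likelihood ratio of the type counts under $z=1$ and $z=0$ is $N_0/(n(1-q))$, where $N_0$ counts type $0$. It tends to $1$ in $L^1$. Up to $o(1)$ in total variation, the observation thus consists of $zr(\lambda)/\lambda$ plus standard Gaussian noise, together with variables independent of this coordinate and of $z$. By~\eqref{eqn:continuity}, a target of type $0$ has leakage $\Psi(r(\lambda)/\lambda)+o(1)$. The other targets have total probability $q$, so the overall error is at most $\eps/2+q+o(1)\leq\eps$.
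\end{proof}

Theorem~\ref{tho:dp} shows that \textbf{high precision is not needed for an arbitrary regularization curve}. The model is bounded, and rounding each coordinate of $\tc$ to $O(\log n)$ bits changes the law of the noisy release by $o(1)$.

\section{Conclusions and Future Work}
We characterized, up to an additive error $O(n_0^{-1}\log n_0)$, how the membership information leakage of ridge regression can depend on the dataset size, the regularization weight, and the noise level. Of the three usual remedies, only adding noise is guaranteed not to increase the leakage. We did not treat the Kullback--Leibler leakage of~\cite{fk}, which can be dominated by the rare records in our constructions. Future work can close the logarithmic gap between Corollary~\ref{cor:noisefree} and Proposition~\ref{prop:floor}, and determine the least precision at which one parameter admits arbitrary curves. It would also be useful to find natural conditions on the data distribution, weaker than that of Proposition~\ref{prop:monotone}, under which more data and stronger regularization always help.

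\end{document}
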